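# LIMITS OF TRANSFERABLE CALIBRATION: THE WORST-CASE REPRESENTATION GAP OF K JUDGMENT STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust Weighted Conformal Inference (RoWCI) transfers the calibration of an LLM judge across domains through a small set of judgment states. Its coverage guarantee loses a representation gap: the average total variation distance between source and target score laws within a state. We ask how small this gap can be with $K$ states and $L$ score levels. We assume covariate shift with bounded weights, and let the state extractor randomize and know both distributions. For binary scores, the worst-case optimum has order $K^{-2}$. We construct a self-similar example with three score levels on which every extractor has gap $\Omega(K^{-1.97})$. For general fixed $L$, the optimal worst-case exponent is $1+\kappa_L^*$ with
$$\frac{c}{\sqrt L\,\log L}\le \kappa_L^*\le \frac{C\log L}{L^{1/3}}.$$
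Thus every finite scale permits a polynomial improvement over the $1/K$ rate obtained by binning the weights, but the improvement vanishes as the scale grows. With $L$ at least a constant multiple of $\log^3K$, binning is already worst-case optimal in order. The upper bound on the gap rests on a trace inequality for low-rank matrices with a triangular sign pattern.

## 1 INTRODUCTION

Calibrating an LLM judge requires human scores, and these are rarely available in the domain where the judge is deployed. RoWCI (Anonymous, 2026) maps each text to a discrete state $Z$ and reweights source examples by state frequency. Theorem 3 of that paper bounds the coverage loss by a statistical term plus a representation gap $\varepsilon_{\rm rep}$. More data reduces the first term. Only a better extractor reduces the second.

The method depends on having few states and a small gap at once, so it is natural to ask how far these goals are compatible. Cutting a bounded importance weight into $K$ bins gives a gap of order $1/K$. If the score law is a Lipschitz function of the weight, the same bins give $K^{-2}$. Without smoothness, an extractor can still group examples whose errors cancel. For binary scores, cancellation always restores the rate $K^{-2}$. One might expect the same on the five-point scales used by RoWCI, with a larger constant.

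We show that this fails as soon as there are three score levels. The score law can spiral through the probability simplex so that, within every state, all errors have the same sign in some direction. The direction depends on the state, and the obstruction persists at every scale.

Our contribution is to bound from both sides how the achievable rate depends on the score scale. Our examples have weights in $[1/2,3/2]$ and hold against all extractors. Our upper bounds hold for all scoring laws under bounded weights, using randomized extractors built from the population distributions. Together they show that the gain in exponent over binning decays polynomially in $L$, with a power between $1/3$ and $1/2$ up to logarithms.

## 2 RELATED WORK

Weighted conformal inference is due to Tibshirani et al. (2019). Anonymous (2026) and Pournaderi (2026) bound its coverage loss when the weights are computed on a representation. The latter calls $\varepsilon_{\rm rep}$ the leakage, writes it as a conditional covariance, and shows that threshold rules cannot avoid it in the worst case. Clivio et al. (2024) give a related covariance formula for confounding bias. These bounds concern a given representation, whereas we optimize over all representations of a given size.

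Binning the weight is propensity-score subclassification (Cochran, 1968; Rosenbaum & Rubin, 1983), whose second-order bias for smooth outcomes is classical. Lee et al. (2024) relate propensity discretization error to worst-case conformal coverage. Our lower bounds also cover extractors that are chosen after the scoring law is known and that merge distant weights.

Several ideas in our proofs come from other areas. The three-level example uses the dilations of the Heisenberg group. It is modeled on the rough vertical curves of Kozhevnikov (2011) and of Antonelli & Young (2024), who found such curves of dimension greater than two. The examples for large $L$ start from the standard fingerprinting representation of the greater-than matrix. The gap between our powers $1/3$ and $1/2$ parallels the gap between the $\log^3N$ and $\log^2N$ bounds on its approximate rank (see Alon et al., 2013).

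For the trace inequality, testing against the Hilbert kernel is classical and gives a logarithmic saving (see Srinivasan & Yehudayoff, 2023). Counting caps, as in Dudley (1974), gives a saving of $N^{-2/L}$. We combine the Hilbert kernel with an entropy-penalized choice of weights and a determinant argument from the theory of Volterra operators (Gohberg & Krein, 1970). The resulting saving $N^{-c/(\sqrt L\log L)}$ is, to our knowledge, new.

## 3 PROBLEM SETUP

The human score $Y$ takes values in a set of $L\ge2$ points of $[0,1]$. The source $\mathbf P_0$ and the target $\mathbf P_1$ share the scoring law $\mu(x)=\mathbf P(Y\mid X=x)$, a point of the probability simplex $\Delta_L\subset\mathbb R^L$. Throughout, the weight $w=d\mathbf P_1^X/d\mathbf P_0^X$ exists and satisfies $w\le B$. We write $\mathbb E_0$ for source expectation.

A *$K$-state extractor* assigns $x$ to state $z$ with probability $\varphi_z(x)$ and uses at most $K$ states. Deterministic extractors are a special case. Define
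$$\varepsilon_{\rm rep}=\sum_z\mathbf P_1(Z=z)\,\mathrm{TV}\big(\mathbf P_0(Y\mid Z=z),\mathbf P_1(Y\mid Z=z)\big),$$
and let $\varepsilon_K$ be its infimum over all $K$-state extractors.

The state-level weight is $\bar w_z=\mathbb E_0[w\mid Z=z]$. Bayes' rule gives the covariance form of the gap,
$$2\varepsilon_{\rm rep}=\sum_z\big\|\mathbb E_0[\varphi_z\,(w-\bar w_z)\,\mu]\big\|_1=\max_{f_z\in[-1,1]^L}\mathbb E_0\big[(w(X)-\bar w_Z)\langle f_Z,\mu(X)\rangle\big].\tag{1}$$
In particular, cutting $[0,B]$ into $K$ equal bins shows that
$$\varepsilon_K\le B/(2K).\tag{2}$$

The gap depends on $\varphi$ through finitely many integrals. If $\mathbf P_0^X$ is atomless, a deterministic extractor reproduces these integrals (Dvoretzky et al., 1951), so randomization is then unnecessary.

Logarithms are natural unless marked otherwise. The positive constants $c,C$ are absolute, and $c_L,C_L$ depend only on $L$. Proofs are in Appendix A.

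## 4 THE REPRESENTATION GAP OF K STATES

### 4.1 Scoring Laws That Prevent Cancellation

**Theorem 1 (Lower bounds on a fixed scale).** *Let $X$ be uniform on $[0,1)$ under the source, and let $w(x)=\frac12+x$. For each $L\ge2$ there is one scoring law with $L$ levels such that*
$$\varepsilon_K\ge c_LK^{-1-\kappa_L}\qquad\text{for all }K\ge1,$$
*where $\kappa_2=1$, and $\kappa_L=\min\{0.97,\ CL^{-1/3}\log L\}$ for $L\ge3$.*

The construction supplies, for each $t\in[0,1)$, a test $f_t\in[-1,1]^L$ with
$$(x-t)\langle f_t,\mu(x)\rangle\ge c_L|x-t|^{1+\kappa}\qquad\text{for all }x.\tag{3}$$
Apply $f_t$ to a state in which $X$ has source mean $t$. Every example in that state then contributes nonnegatively to (1), however the state was formed. Geometrically, a hyperplane through $\mu(t)$ separates the earlier score laws from the later ones. On a line this forces $\kappa\ge1$. In the plane the separating line can rotate, which permits $\kappa<1$.

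When the scale grows slowly with the number of states, the obstruction is strong enough to match (2).

**Theorem 2 (Optimality of binning on polylogarithmic scales).** *If $L\ge432\lceil\log_22K\rceil^3$, there is a source-target pair with $L$ score levels and $w\in[\frac12,\frac32]$ for which*
$$\varepsilon_K\ge\frac1{2304\,K}.$$

### 4.2 Cancellation on Every Finite Scale

**Theorem 3 (Upper bounds without smoothness).** *Let $\beta_L=1/(150\sqrt L\log 6L)$. For every source-target pair with $L$ score levels and $w\le B$, and every $K\ge1$,*
$$\varepsilon_K\le C_LB\,K^{-1-2/L}\qquad\text{and}\qquad\varepsilon_K\le400\,BL\,K^{-1-\beta_L}.$$

The first exponent is better for small $L$ and the second for large $L$. Both come from convex duality. If cancellation fails, there must be tests and score laws with the sign pattern of (3). The following inequality limits the strength of any such family.

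Call a square matrix $M$ *triangularly signed* if $M_{ij}\ge0$ for $i\le j$ and $M_{ij}\le0$ for $i>j$.

**Theorem 4 (Trace inequality).** *A triangularly signed $N\times N$ matrix with entries in $[-1,1]$ and rank at most $L$ satisfies*
$$\operatorname{tr}M\le22\,L\,N^{1-\beta_L}.$$

To summarize, fix $B\ge3/2$. Let $G_L(K)$ be the supremum of $\varepsilon_K$ over all pairs with $L$ levels and $w\le B$. Let $\kappa_L^*$ be the supremum of those $\kappa$ for which $G_L(K)=O(K^{-1-\kappa})$.

**Corollary 1 (Dependence on the score scale).** *We have $G_2(K)=\Theta(K^{-2})$. For $L\ge3$,*
$$\max\{2/L,\ \beta_L\}\le\kappa_L^*\le\min\{0.97,\ CL^{-1/3}\log L\}.$$
*If $L$ varies with $K$, then $G_L(K)=\Theta(1/K)$ when $L\ge432\lceil\log_22K\rceil^3$, and $G_L(K)=o(1/K)$ when $L=o\big(\log^2K/(\log\log K)^4\big)$.*

## 5 CONSEQUENCES FOR ROWCI

**Coverage.** The RoWCI guarantee holds for every state scorer $s_Z$ and every level $\alpha$. Any guarantee of that generality must pay the gap, up to a factor $L$.

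**Proposition 1 (The gap is realized as undercoverage).** *For every extractor with $\varepsilon_{\rm rep}>0$, there are a state scorer and a level $\alpha\in(0,1)$ for which RoWCI, with exact state weights and calibration size tending to infinity, has limiting target coverage at most $1-\alpha-\varepsilon_{\rm rep}/L$.*

Theorem 1 therefore constrains the procedure as well as its analysis. A particular scorer at a particular level may still do better.

**The Wasserstein diagnostic.** RoWCI is also audited with $W_1$ in place of total variation. On the grid $\{0,\frac1{L-1},\dots,1\}$ we have $\mathrm{TV}/(L-1)\le W_1\le\mathrm{TV}$. All our exponents for fixed $L$ thus apply to the population version of that diagnostic.

**The source-only certificate.** Corollary 1 of Anonymous (2026) replaces the gap by $\varepsilon_{\rm src}$, the essential supremum of the distance from $\mu(X)$ to its state's source score law. If $\mu(X)$ has full support, then $K$ balls of radius $\varepsilon_{\rm src}$ must cover $\Delta_L$. Hence $\varepsilon_{\rm src}\ge c_LK^{-1/(L-1)}$. On a five-point scale, this certificate cannot beat $K^{-1/4}$ for such sources. Theorem 3 gives a gap of $O(K^{-7/5})$, and Theorem 1 rules out any worst-case rate faster than $K^{-1.97}$.

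## 6 CONCLUSION

Under bounded covariate shift, the number of score levels changes the exponent with which added states can reduce the worst-case representation gap. Only binary scores admit the rate $K^{-2}$, and polylogarithmically many levels force the rate $1/K$. We have not determined $\kappa_L^*$ for any $L\ge3$, and the value $0.97$ is not optimized. Our examples for $L\ge3$ are deliberately rough, and our upper bounds do not address learning the extractor from samples.

## REFERENCES

N. Alon, T. Lee, A. Shraibman, and S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.

Anonymous. Reliable LLM-as-a-judge evaluation via transferable calibration. Submission to ICLR 2027, 2026.

G. Antonelli and R. Young. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.

O. Clivio, A. Feller, and C. Holmes. Towards representation learning for weighting problems in design-based causal inference. *UAI*, 2024.

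W. G. Cochran. The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics*, 24, 1968.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 1951.

K. Fan and A. J. Hoffman. Lower bounds for the rank and location of the eigenvalues of a matrix. *NBS Applied Mathematics Series*, 39, 1954.

I. Gohberg and M. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

A. Kozhevnikov. Roughness of level sets of differentiable maps on Heisenberg group. arXiv:1110.3634, 2011.

Y. Lee, E. Dobriban, and E. Tchetgen Tchetgen. Propensity-sliced conformal prediction for conditional randomized trials and observational studies. arXiv:2403.04613, 2024.

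M. Pournaderi. Sketched calibration for conformal prediction under covariate shift. arXiv:2610.09208, 2026.

P. R. Rosenbaum and D. B. Rubin. The central role of the propensity score in observational studies for causal effects. *Biometrika*, 70, 1983.

S. Srinivasan and A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.

R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.

## A DETAILS OF THEORETICAL RESULTS

### A.1 Lower Bounds

The first lemma turns a finite configuration of points and hyperplanes into a scoring law. In it, $D_{ij}$ is the height of the point $(u_j,h_j)$ above the hyperplane of slope $p_i$ through $(u_i,h_i)$.

**Lemma 1 (Self-similar amplification).** *Let $q\ge2$. For $0\le i<q$, let $u_i,p_i\in\mathbb R^n$ and $h_i\in\mathbb R$, and put $D_{ij}=h_j-h_i-\langle p_i,u_j-u_i\rangle$. Suppose that $|\langle p_i,u_j\rangle|\le1$ for all $i,j$, and that*
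$$m\le\operatorname{sign}(j-i)D_{ij}\le U\qquad(i\ne j).$$
*If $\lambda\in(0,1)$ satisfies*
$$m(1-\lambda^2)>\frac{4\lambda}{1-\lambda}+U\lambda^2,\tag{4}$$
*then (3) holds for some scoring law with $n+2$ levels, with $\kappa=2\log(1/\lambda)/\log q$.*

*Proof.* Write $x\in[0,1)$ in base $q$ with digits $x_0,x_1,\dots$, choosing terminating expansions where possible. Define the bounded functions
$$u(x)=\sum_s\lambda^su_{x_s},\qquad p(x)=\sum_s\lambda^sp_{x_s},$$
$$h(x)=\sum_s\lambda^{2s}h_{x_s}+\sum_{s<r}\lambda^{s+r}\langle p_{x_s},u_{x_r}\rangle.$$
Let $D(t,x)=h(x)-h(t)-\langle p(t),u(x)-u(t)\rangle$. Expanding and grouping terms by their smaller index gives
$$D(t,x)=\sum_s\lambda^{2s}(D_{t_sx_s}+e_s),$$
where
$$e_s=\sum_{r>s}\lambda^{r-s}\big(\langle p_{x_s}-p_{t_s},u_{x_r}\rangle-\langle p_{t_r},u_{x_s}-u_{t_s}\rangle\big).$$
The $s$-th summand vanishes when $x_s=t_s$. In all cases $|e_s|\le e:=4\lambda/(1-\lambda)$.

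If $x$ and $t$ first differ in digit $s$, then
$$\operatorname{sign}(x-t)D(t,x)\ge\lambda^{2s}\Big(m-e-\frac{(U+e)\lambda^2}{1-\lambda^2}\Big).$$
The bracket is positive by (4). Also $\lambda^{2s}=q^{-\kappa s}\ge|x-t|^\kappa$.

Choose an affine bijection from $\mathbb R^{n+1}$ onto the affine hull of $\Delta_{n+2}$ that maps the bounded set $\{(u(x),h(x))\}$ into $\Delta_{n+2}$. Let $\mu(x)$ be the image of $(u(x),h(x))$. An affine function on this hull is the restriction of a linear one. Hence $D(t,x)=\langle\tilde f_t,\mu(x)\rangle$, with $\tilde f_t$ bounded uniformly in $t$. Dividing by that bound gives (3). □

**Lemma 2 (Weighted fingerprints).** *For each integer $a\ge1$ there are $n\le432a^3$ and vectors $\mu_i\in\Delta_n$, $f_i\in[-1,1]^n$, for $0\le i<2^a$, such that $\langle f_i,\mu_i\rangle=0$ and*
$$\operatorname{sign}(j-i)\langle f_i,\mu_j\rangle\ge\frac16\Big(\frac1a+\frac1{\ell(i,j)^2}\Big)\qquad(i\ne j).$$
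*Here $\ell(i,j)$ is the highest binary digit in which $i$ and $j$ differ, counting the least significant digit as $1$.*

*Proof.* Let $i_k$ be digit $k$ of $i$, and let $i_{>k}$ be the string of higher digits. Put $R_k=\lceil36(a^2+a^3/k^2)\rceil$ and $R=\sum_{k=1}^aR_k\le108a^3$. For each $k\le a$, $r\le R_k$ and string $\sigma$, draw an independent uniform sign $\xi_{kr}(\sigma)$.

The labels are the $4R$ tuples $(k,r,b,e)$ with $b\in\{0,1\}$ and $e=\pm1$. Let $\mu_j$ be uniform on the $R$ labels $(k,r,j_k,\xi_{kr}(j_{>k}))$. Set $f_i(k,r,b,e)=(b-i_k)\,e\,\xi_{kr}(i_{>k})$. Then
$$R\langle f_i,\mu_j\rangle=\sum_{k,r}(j_k-i_k)\,\xi_{kr}(i_{>k})\,\xi_{kr}(j_{>k}),$$
which is antisymmetric in $i$ and $j$.

Fix $i\ne j$ and let $\ell=\ell(i,j)$. Terms with $k>\ell$ vanish, and those with $k=\ell$ sum to $R_\ell\operatorname{sign}(j-i)$. The rest form a sum of at most $R$ independent uniform signs. By Hoeffding's inequality, its absolute value exceeds $18a^2$ with probability at most $2e^{-3a/2}$.

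There are fewer than $4^a/2$ unordered pairs, and $4<e^{3/2}$. So some choice of signs avoids all these events. Since $18a^2\le R_\ell/2$, that choice gives $\operatorname{sign}(j-i)\langle f_i,\mu_j\rangle\ge R_\ell/(2R)$, which implies the claim. □

*Proof of Theorem 1.* Suppose (3) holds. Given an extractor, let $t_z=\mathbb E_0[X\mid Z=z]$, so that $w(X)-\bar w_Z=X-t_Z$. With source probability at least $1/2$, $X$ is at distance at least $1/(4K)$ from every $t_z$. Using the tests $f_{t_z}$ in (1) gives
$$2\varepsilon_{\rm rep}\ge c_L\mathbb E_0|X-t_Z|^{1+\kappa}\ge\tfrac12c_L(4K)^{-1-\kappa}.$$
It remains to establish (3). An example for one value of $L$ also serves for all larger values, because levels may be left unused.

*Two levels.* Take $\mu(x)=(x,1-x)$ and $f_t=(1-t,-t)$. Then $\langle f_t,\mu(x)\rangle=x-t$, so $\kappa=1$.

*Three levels.* Apply Lemma 1 with $n=1$ and $q=316$. Let $(u_i,p_i)$ cycle through
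$$(1,1),\quad(-1,1),\quad(-1,-1),\quad(1,-1),$$
and put $h_i=3i+u_ip_i/2$. Then
$$D_{ij}=3(j-i)+\tfrac12(u_ip_j-p_iu_j)+\tfrac12(u_j-u_i)(p_j-p_i).$$
The last two terms sum to $0$, $1$, $\pm2$ or $-1$ according as $j-i\equiv0,1,2$ or $3\pmod4$. We may therefore take $m=4$ and $U=3q=948$. With $\lambda=1/16$, the left side of (4) exceeds $3.98$, and the right side is $4/15+948/256<3.97$. This gives $\kappa=\log256/\log316<0.97$.

*Many levels.* For $L\ge434$, take the largest $a$ with $432a^3+2\le L$. Apply Lemma 1 to the vectors of Lemma 2, with $q=2^a$, $u_i=\mu_i$, $p_i=-f_i$ and $h_i=0$. Then $D_{ij}=\langle f_i,\mu_j\rangle$, so we may take $m=1/(6a)$ and $U=1$. With $\lambda=1/(32a)$, the left side of (4) exceeds $0.16/a$ and the right side is below $0.14/a$. This gives
$$\kappa=\frac{2\log_2(32a)}a\le CL^{-1/3}\log L.$$
For $3\le L<434$, enlarge $C$ so that the minimum defining $\kappa_L$ equals $0.97$. □

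*Proof of Theorem 2.* Let $a=\lceil\log_22K\rceil$ and $N=2^a$, so that $2K\le N<4K$. Let $X$ be uniform on $\{0,\dots,N-1\}$ under the source, with the score laws $\mu_j$ of Lemma 2. Define weights of mean one by
$$w_j-w_{j-1}=\frac{\ell(j-1,j)^2}{12N}.$$
Exactly $N2^{-\ell}$ steps have $\ell(j-1,j)=\ell$, and $\sum_{\ell\ge1}\ell^22^{-\ell}=6$. The weights thus span at most $1/2$, and so lie in $[\frac12,\frac32]$.

Between any two distinct indices $i,j$ there is a step of level $\ell(i,j)$. Hence
$$(w_j-w_i)\langle f_i,\mu_j\rangle\ge\frac1{72N}\qquad(i\ne j).$$
For each state $z$, let $i(z)$ index a weight nearest to $\bar w_z$. If $j\ne i(z)$, then $w_j-\bar w_z$ has the sign of $w_j-w_{i(z)}$ and at least half its magnitude. If $j=i(z)$, then $\langle f_{i(z)},\mu_j\rangle=0$. Finally, $\mathbf P_0(X\ne i(Z))\ge1-K/N\ge1/2$.

Using the tests $f_{i(z)}$ in (1) gives $2\varepsilon_{\rm rep}\ge1/(288N)$. The claim follows from $N<4K$. □

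### A.2 The Trace Inequality

Let $\mathcal T$ multiply entry $(i,j)$ of a matrix by $\operatorname{sign}(j-i)$. We write $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{(r)}$ for the norm given by the sum of the $r$ largest singular values.

**Lemma 3 (Nuclear norm from a one-sided spectral bound).** *Let $A$ be real symmetric with zero diagonal and $A\succeq-\frac s2I$, where $s>0$. If $S=\mathcal TA$ has rank at most $r$, with $r\ge1$, then*
$$\|S\|_*\le200\,s\,r\log^2(er).$$

*Proof.* Rescale so that $s=1$, and put $x=\|S\|_*/r$. The matrix $A+S$ is strictly upper triangular. With $P=I+A\succeq\frac12I$, this gives
$$1=\det(P+S)=\det P\cdot\det(I+P^{-1/2}SP^{-1/2}).$$
The matrix $P^{-1/2}SP^{-1/2}$ is antisymmetric, and its singular values satisfy $b_i\le2\sigma_i(S)$. The last determinant therefore equals $\prod_i(1+b_i^2)^{1/2}$.

Let $a_i$ be the eigenvalues of $A$, which sum to zero. Using $\frac12\log(1+b^2)\le\sqrt b$ and Cauchy–Schwarz,
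$$R:=\sum_i\big(a_i-\log(1+a_i)\big)=-\log\det P\le\sum_{i\le r}\sqrt{b_i}\le r\sqrt{2x}.$$
For $a>-1$ we have $a-\log(1+a)\ge\frac14\min(a^2,|a|)$. Split $A=A'+A''$ spectrally, with $A'$ carrying the eigenvalues above $1$. Then $\operatorname{tr}A'\le4R$ and $\|A''\|_F^2\le4R$. In particular,
$$\|\mathcal TA''\|_{(r)}\le\sqrt r\,\|A''\|_F\le2\sqrt{rR}.$$

To treat $A'$, take a unit vector $v$ and divide $[0,1]$ into consecutive intervals $I_i$ of lengths $v_i^2$, omitting zero coordinates. Then $\mathcal T(vv^\top)$ is the compression of the integral operator with kernel $\operatorname{sign}(t-t')$ to the orthonormal functions $\mathbf 1_{I_i}/v_i$. That operator has the orthonormal eigenbasis $\{e^{\mathrm i\pi kt}:k\text{ odd}\}$, with eigenvalues of modulus $2/(\pi|k|)$. Its $j$-th singular value is thus at most $2/j$, so $\|\mathcal T(vv^\top)\|_{(r)}\le2\log(er)$. Summing over the eigenvectors of $A'$ gives $\|\mathcal TA'\|_{(r)}\le8R\log(er)$.

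Since $\|S\|_*=\|S\|_{(r)}$, we conclude that
$$x\le8\log(er)\sqrt{2x}+2(2x)^{1/4}.$$
Either $2x<1$, or $x\le10\log(er)\sqrt{2x}$. In both cases $x\le200\log^2(er)$. □

*Proof of Theorem 4.* Write $\beta=\beta_L$, and note that $\beta\le1/150$. We show that if all diagonal entries equal $\gamma>0$, then
$$\gamma\le21LN^{-\beta}.\tag{5}$$
This suffices. Indeed, for a general $M$, suppose the $n$-th largest diagonal entry $\gamma_n$ is positive. Restrict to the principal submatrix on the $n$ largest diagonal entries, and scale its rows down until each diagonal entry is $\gamma_n$. Then (5) gives $\gamma_n\le21Ln^{-\beta}$. Summing over $n$ gives $\operatorname{tr}M\le21LN^{1-\beta}/(1-\beta)\le22LN^{1-\beta}$.

Define $W_{ij}=(|M_{ij}|+|M_{ji}|)/2$. For a probability vector $\nu$, let $Q(\nu)=\nu^\top W\nu$ and let $H(\nu)$ be its entropy.

*Step 1: $Q(\nu)\ge\gamma/L$ for every $\nu$.* This is a weighted form of the rank bound of Fan & Hoffman (1954). Restrict to the support of $\nu$ and put $\rho_i=\sum_j|M_{ij}|\nu_j>0$. The matrix $(M_{ij}\nu_j/\rho_i)$ has rank at most $L$ and absolute row sums $1$. Its eigenvalues have modulus at most $1$, so its trace is at most $L$. Jensen's inequality gives
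$$L\ge\gamma\sum_i\nu_i/\rho_i\ge\gamma/Q(\nu).$$

*Step 2: An extremal weighting.* Let $\nu$ minimize $\log Q(\nu)-\beta H(\nu)$, and write $Q,H$ for the values at this minimizer. Entropy has infinite inward slope at the boundary of the simplex, so all $\nu_i$ are positive. Comparison with the uniform vector gives $Q\le e^{\beta H}N^{-\beta}$. By Step 1, (5) will follow from $\beta H\le3$.

The first-order condition says that $2(W\nu)_i/Q+\beta\log\nu_i$ does not depend on $i$. Averaging against $\nu$ shows that its value is $2-\beta H$. Since $W$ has nonnegative entries,
$$\theta:=\max_i\nu_i\le e^{2/\beta-H}.\tag{6}$$

Put $\widehat W_{ij}=\sqrt{\nu_i\nu_j}\,W_{ij}$ and $v=(\sqrt{\nu_i})_i$. For $g\perp v$, the second-order condition in the direction $(\sqrt{\nu_i}\,g_i)_i$ reads
$$g^\top\widehat Wg-\frac{2(g^\top\widehat Wv)^2}Q\ge-\frac{\beta Q}2\|g\|_2^2.$$
Since $v^\top\widehat Wv=Q$, completing the square gives, for every real $b$,
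$$(bv+g)^\top\widehat W(bv+g)\ge g^\top\widehat Wg-\frac{(g^\top\widehat Wv)^2}Q.$$
Hence $\widehat W\succeq-\frac{\beta Q}2I$.

Set $J=\lceil1/\beta\rceil$ and suppose, for a contradiction, that
$$\theta\le\beta2^{-J}/(2L).\tag{7}$$

*Step 3: An upper bound on a nuclear norm.* Let $A$ be $\widehat W$ with its diagonal removed. The removed entries are $\gamma\nu_i\le LQ\theta\le\beta Q/2$, so $A\succeq-\beta QI$. Because $M$ is triangularly signed, $S=\mathcal TA$ has entries $\sqrt{\nu_i\nu_j}\,(M_{ij}-M_{ji})/2$. It therefore has rank at most $2L$. Lemma 3 with $s=2\beta Q$ gives
$$\|S\|_*\le800\,\beta QL\log^2(6L).\tag{8}$$

*Step 4: A lower bound on the same norm.* Divide $[0,1)$ into consecutive intervals $I_i$ of lengths $\nu_i$. Fix $0\le\ell<J$. Each dyadic interval $D$ of length $2^{-\ell}$ defines a probability vector $\nu_i^D=2^\ell|I_i\cap D|$. These $2^\ell$ vectors average to $\nu$, so their average entropy is at least $H-\ell\log2$.

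Minimality of $\nu$ gives $Q(\nu^D)\ge Qe^{\beta(H(\nu^D)-H)}$. By Jensen's inequality,
$$2^\ell\sum_D\sum_{i,j}W_{ij}|I_i\cap D|\,|I_j\cap D|=2^{-\ell}\sum_DQ(\nu^D)\ge2^{-\beta\ell}Q\ge Q/2.$$
By Step 1 and (7), the terms with $i=j$ contribute at most $2^\ell\gamma\theta\le Q/4$. The terms with $i\ne j$ thus contribute at least $Q/4$.

For $t\ne t'$, the sum of $2^\ell$ over all levels at which $t$ and $t'$ share a dyadic interval is at most $2/|t-t'|$. Summing over $\ell<J$ gives
$$\frac{JQ}4\le2\sum_{i\ne j}W_{ij}\int_{I_i}\int_{I_j}\frac{dt\,dt'}{|t-t'|}=2\sum_{i,j}S_{ij}\mathcal H_{ij},$$
where $\mathcal H_{ii}=0$ and
$$\mathcal H_{ij}=\frac1{\sqrt{\nu_i\nu_j}}\int_{t'\in I_i}\int_{t\in I_j}\frac{dt\,dt'}{t-t'}\qquad(i\ne j).$$
The matrix $\mathcal H$ is a compression of the principal-value operator with kernel $1/(t-t')$, which has norm $\pi$ on $L^2(\mathbb R)$. Therefore
$$\|S\|_*\ge\frac Q{8\pi\beta}.\tag{9}$$

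*Step 5: Conclusion.* Together, (8) and (9) give $\beta^{-2}\le6400\pi L\log^2(6L)$. This is false, since $6400\pi<150^2$. So (7) fails, and (6) yields
$$\beta H\le2+\beta J\log2+\beta\log(2L/\beta)\le3.\qquad\square$$

### A.3 Upper Bounds and Consequences

**Lemma 4 (Duality).** *For $K\ge2$ there are $N\le K$, score laws $\mu_1,\dots,\mu_N\in\Delta_L$ and tests $f_1,\dots,f_N\in[-1,1]^L$ such that $M_{ij}=\langle f_i,\mu_j\rangle$ is triangularly signed and*
$$\varepsilon_K\le18BK^{-2}\operatorname{tr}M.$$
*The empty matrix, with trace zero, is allowed.*

*Proof.* Let $n=\lfloor K/2\rfloor\ge K/3$. List the grid points $0,B/n,\dots,B$ and the source quantiles of $w$ at levels $1/n,\dots,(n-1)/n$ in increasing order as $t_1<\dots<t_m$. Then $m\le K$. Each open interval $(t_j,t_{j+1})$ has length at most $B/n$ and contains $w(X)$ with source probability at most $1/n$.

For an extractor with states $1,\dots,m$, put $v_k=\mathbb E_0[\varphi_k(w-t_k)\mu]$. The coordinates of $v_k$ sum to $\mathbf P_0(Z=k)(\bar w_k-t_k)$. Replacing $t_k$ by $\bar w_k$ therefore changes $v_k$ by at most $\|v_k\|_1$ in $\ell_1$ norm. By (1),
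$$\varepsilon_{\rm rep}\le\sum_k\|v_k\|_1.$$
The attainable tuples $(v_k)$ form a bounded convex subset of $\mathbb R^{mL}$. The minimax theorem, applied to its closure, gives tests $f_k\in[-1,1]^L$ with
$$\varepsilon_K\le\inf_\varphi\sum_k\langle f_k,v_k\rangle=\mathbb E_0\,g(X),\qquad g(x):=\min_k\,(w(x)-t_k)\langle f_k,\mu(x)\rangle.$$

Note that $g(x)\le0$ whenever $w(x)$ equals some $t_k$. Let $\mathcal J$ contain those $j$ for which $g$ has a positive supremum on $\{x:t_j<w(x)<t_{j+1}\}$. For $j\in\mathcal J$, choose $x_j$ in this set with $g(x_j)$ at least half the supremum. Put $M_{ij}=\langle f_i,\mu(x_j)\rangle$ for $i,j\in\mathcal J$.

Since $g(x_j)>0$, the entry $M_{ij}$ has the sign of $w(x_j)-t_i$. Thus $M$ is triangularly signed. Moreover $g(x_j)\le(B/n)M_{jj}$, so
$$\mathbb E_0\,g\le\frac2n\sum_{j\in\mathcal J}g(x_j)\le\frac{2B}{n^2}\operatorname{tr}M\le18BK^{-2}\operatorname{tr}M.\qquad\square$$

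*Proof of Theorem 3.* The case $K=1$ follows from (2). For $K\ge2$, the matrix in Lemma 4 has rank at most $L$ and entries in $[-1,1]$. Theorem 4 then gives the second bound, since $18\cdot22\le400$.

For the first bound, work in the affine hull of $\Delta_L$, which has dimension $L-1$. Consider $j\ge2$ with $M_{jj}>0$, and put $d_j=M_{jj}/\sqrt L$. For all $i<j$ we have $\langle f_j,\mu_j-\mu_i\rangle\ge M_{jj}$. So there is a unit vector $n_j$ parallel to the hull with $\langle n_j,\mu_j-\mu_i\rangle\ge d_j$ for all $i<j$.

The cap
$$\{y:\|y-\mu_j\|_2\le1,\ \langle n_j,y-\mu_j\rangle>1-d_j\}$$
misses the unit ball around every earlier $\mu_i$. These caps are therefore disjoint. They lie in a fixed bounded set, and the $j$-th has volume at least $c_Ld_j^{L/2}$. Hence $\sum_jM_{jj}^{L/2}\le C_L$, where the term $j=1$ adds at most $1$. Hölder's inequality gives $\operatorname{tr}M\le C_LK^{1-2/L}$, and Lemma 4 completes the proof. □

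*Proof of Corollary 1.* The claims for fixed $L$ follow from Theorems 1 and 3. The rate $\Theta(1/K)$ follows from Theorem 2 and (2). If $L=o(\log^2K/(\log\log K)^4)$, then $\beta_L\log K/\log\log K\to\infty$ while $\log L=O(\log\log K)$. Hence $LK^{-\beta_L}\to0$, and Theorem 3 gives $G_L(K)=o(1/K)$. □

*Proof of Proposition 1.* Let $\widetilde{\mathbf P}(z,y)=\mathbf P_1(Z=z)\mathbf P_0(Y=y\mid Z=z)$ be the reweighted source law, and put $\delta(z,y)=\widetilde{\mathbf P}(z,y)-\mathbf P_1(z,y)$. The positive values of $\delta$ sum to $\varepsilon_{\rm rep}$. Each state has at most $L-1$ of them, because $\sum_y\delta(z,y)=0$.

Let $s_Z(z)$ be a score level maximizing $\delta(z,\cdot)$, and put $p=\widetilde{\mathbf P}(Y=s_Z(Z))$. Then
$$\mathbf P_1(Y=s_Z(Z))\le p-\frac{\varepsilon_{\rm rep}}{L-1}.$$
Choose $1-\alpha=p-\varepsilon_{\rm rep}/(L(L-1))$, which lies in $(0,p)$.

RoWCI returns the interval centered at $s_Z(Z)$ whose radius is the weighted $(1-\alpha)$-quantile of the calibration errors $|s_Z(Z_i)-Y_i|$, with the test weight placed at infinity. By the strong law, the weighted mass at error zero tends to $p>1-\alpha$. The radius is therefore almost surely eventually zero for every state. The limiting target coverage is
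$$\mathbf P_1(Y=s_Z(Z))\le1-\alpha-\varepsilon_{\rm rep}/L.\qquad\square$$
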